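# Momentum Removes the Barrier from the Convergence Rate of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient descent (SGD) with momentum and Gaussian gradient noise. The objective is a weight-decay term plus a non-convex loss that decays at infinity and has nonzero integral. For every fixed momentum coefficient $\alpha\in(0,1)$ and horizon $N$, we construct a deterministic learning-rate schedule that does not depend on the loss. Under it, the last iterate is near a *global* minimizer except with superpolynomially small probability. For Morse objectives, the expected excess risk is $O(\omega_N/N)$, where $\omega_N\to\infty$ as slowly as desired. This is essentially the strongly convex rate, whatever the barrier heights.

Without momentum, no such result holds. For every $\vartheta>0$ there is a Morse objective in the same class on which every schedule, even one tuned to the objective, has excess risk $\Omega(N^{-\vartheta})$. The same lower bound holds with momentum if the learning rates stay below a small multiple of $(1-\alpha)^2$. Our schedule stays below $400(1-\alpha)^2/\alpha$, so for $\alpha\ge1/2$ the transition is located up to a constant factor.

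**Keywords:** nonconvex optimization, SGD with momentum, learning-rate schedule, simulated annealing, ensemble controllability

## 1 Introduction

Momentum is part of most algorithms used to train non-convex models, yet it has been hard to identify an advantage that survives a retuning of the learning rate. SGD with momentum is the recursion

$$x_{k+1}=x_k-s_k\nabla f(x_k)+s_k\xi_k+\alpha(x_k-x_{k-1}),\qquad x_0,x_1\in\mathbb R^d, \tag{1.1}$$

where the $\xi_k$ are independent standard Gaussian vectors. Plain SGD is the case $\alpha=0$.

For constant $s_k=s$, Shi [Shi21] analyzes a continuous surrogate of (1.1). Its final gap is of order $\beta$, and its convergence rate is $e^{-2H_f/\beta}$ up to a prefactor. Here $H_f$ is a barrier height and $\beta=s(1+\alpha)/(2(1-\alpha))$. Increasing $\alpha$ therefore speeds up convergence exponentially. But increasing $s$ does the same, with the same effect on the final gap. This leaves a basic question.

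> **Can momentum improve the global convergence rate of SGD beyond the reach of every choice of learning rates?**

It has two parts:

- Under the best schedule, does the landscape still determine the exponent at which $\mathbb E f(x_N)-f^\star$ decays?
- For which combinations of the two hyperparameters does the answer change?

### 1.1 Learning-rate schedules

Schedules, including cyclical ones, are proposed as a further direction in [Shi21]. We answer both questions for $f(x)=\frac12|x|^2+g(x)$, with $g$ as in Definition 2.1. On any given ball, such an $f$ is arbitrary. For Morse objectives and any $\vartheta>0$, the outcome is as follows.

| Momentum | Learning rates | Excess risk at step $N$ |
|---|---|---|
| $\alpha=0$ | arbitrary, tuned to $f$ | $\Omega(N^{-\vartheta})$ for some $f$ |
| $0<\alpha<1$ | at most $c_0(1-\alpha)^2$, tuned to $f$ | $\Omega(N^{-\vartheta})$ for some $f$ |
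| $0<\alpha<1$ | at most $400(1-\alpha)^2/\alpha$, independent of $g$ | $O(\omega_N/N)$ for every $f$ |

An algorithm that can compare candidate solutions can of course restart and keep the best. Here the recursion (1.1) is unmodified, the schedule is fixed in advance, and the output is the last iterate.

### 1.2 An intuitive analysis

The state of SGD is one point, so it cannot explore without giving up its current position. With momentum, the state is two points. The construction uses this in four steps.

1. **Storage.** A cyclical schedule sustains a large oscillation in the weight-decay potential. Its rescaled amplitude $z\in\mathbb R^d$, which we call the *register*, is barely affected by noise.
2. **Computation.** Once per cycle, an iterate lands where $g$ is felt. This moves $z$ along a smoothed gradient of $g$. Commutators of these motions generate vector fields that depend nonlinearly on the *values* of $f$.
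3. **Selection.** One such field lengthens $z$ when its ray contains low values of $f$, and shortens it otherwise. Noise then changes bad directions easily and good directions almost never.
4. **Landing.** The recursion has a fast mode, which keeps the iterates far away while small steps average out the noise. When this mode dies out, the iterates come to rest at the stored point.

### 1.3 Related work

For constant hyperparameters, the exponential dependence on the barrier is known for the continuous surrogates [SSJ20, Shi21, HHS11, LRS25] and for discrete SGD [AIMM25]. With cooling, a critical depth decides whether annealing converges [Haj88, HKS89]. Kinetic annealing with the usual cooling schedules has the same critical depth [Mon18, JM22].

On finite state spaces, Catoni [Cat92] found the best polynomial rate of annealing, with an exponent given by a ratio of gaps to barriers. Theorem 2 rests on the same trade-off, but allows non-monotone and unbounded steps as well as momentum. Ozgul et al. [OHK+26] separate decaying from constant learning rates, without momentum.

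At small learning rates, SGD with and without momentum stay close over polynomial time horizons [WMW+23]. Known gains from momentum include improved bounds for Langevin-type methods [GGZ18] and faster rates on quadratics under cyclical steps [GSD+22]. I am not aware of an earlier barrier-independent global rate for (1.1).

Two ideas in the proof come from elsewhere. Steering a family of systems with one input through Lie brackets is the method of ensemble control [ABS16] and extremum seeking [DSEJ13]. Using more noise where the objective is high appears in [FQG97, ERY22], where the algorithm reads function values.

### 1.4 Organization

Section 2 fixes the setting, and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses limitations. Three technical lemmas are proved in the appendices.

## 2 Preliminaries

Write $|\cdot|$ for the Euclidean norm, $S$ for the unit sphere, $\hat z=z/|z|$, and $f^\star=\min f$. Let $p_\tau$ be the density of $\mathcal N(0,\tau I)$, and put $g_\tau=p_\tau*g$.

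**Definition 2.1.** For an integer $j\ge1$, let $\mathcal G_j$ consist of the $g\in C^2(\mathbb R^d)$ with

$$\|\nabla^2g\|\le j,\qquad |g(x)|+|\nabla g(x)|\le j(1+|x|)^{-d-1/j},\qquad \Big|\int g\Big|\ge\frac1j .$$

Put $\mathcal G=\bigcup_j\mathcal G_j$. Throughout, $f(x)=\frac12|x|^2+g(x)$ with $g\in\mathcal G$.

The class contains every compactly supported $C^2$ function with nonzero integral. A weight-decay coefficient $\lambda$ and a noise variance $\sigma^2$ reduce to this setting by $x\mapsto\lambda x/\sigma$ and $s\mapsto\lambda s$. The schedule thus needs to know $\lambda$, but not $\sigma$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-p})$ for every $p$. For example, $\Xi:=1+\max_{k<N}|\xi_k|\le\log N$ w.o.p.

**The linear form.** With $\eta_k=\xi_k-\nabla g(x_k)$, the recursion reads

$$x_{k+1}=(1+\alpha-s_k)x_k-\alpha x_{k-1}+s_k\eta_k. \tag{2.1}$$

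A *homogeneous solution* is a scalar solution of (2.1) with $\eta=0$. For small learning rates, (2.1) factors into two moving averages.

**Lemma 2.2.** Let $\alpha\in(0,1)$ and $0\le s_k\le(1-\sqrt\alpha)^2$ for $n\le k<m$. Given $a_m\in[0,\sqrt\alpha]$, define

$$a_k=\frac{\alpha}{1+\alpha-s_k-a_{k+1}},\qquad y_k=\frac{x_k-a_kx_{k-1}}{1-a_k},\qquad h_k=\frac{s_k}{1-a_{k+1}} .$$

Then $0\le a_k\le\sqrt\alpha$, and $a_k\ge\alpha$ if $a_m\ge\alpha$. Moreover,

$$y_{k+1}=(1-h_k)y_k+h_k\eta_k,\qquad x_k=a_kx_{k-1}+(1-a_k)y_k. \tag{2.2}$$

*Proof.* The bounds follow by backward induction. Equation (2.1) gives $x_{k+1}-a_{k+1}x_k=(\alpha/a_k)(x_k-a_kx_{k-1})+s_k\eta_k$. Finally, $(\alpha/a_k)(1-a_k)=1-a_{k+1}-s_k$. ∎

**Commutators.** Let $e^{hV}$ denote the time-$h$ flow of a vector field $V$. We use the following classical fact [MM92]. The uniform remainder comes from Taylor's formula in $h$.

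**Lemma 2.3.** Let $V_1,\dots,V_m$ be vector fields on $\mathbb R^d$, bounded together with all derivatives. Let $Y$ be an iterated bracket in which each occurs once. Replace each $V_i$ by $e^{hV_i}$ and each bracket by a group commutator. The resulting map is $z\mapsto z+h^mY(z)+O(h^{m+1})$, with a constant controlled by the sup norms of finitely many derivatives of the $V_i$.

## 3 Main Results

### 3.1 Barrier-free convergence

Put $\bar s=400(1-\alpha)^2/\alpha$.

**Theorem 1.** Fix $d\ge1$, $\alpha\in(0,1)$ and a sequence $\omega_N\to\infty$. For each $N$ there are deterministic learning rates $s_1,\dots,s_{N-1}\in[0,\bar s]$ such that the following hold for every $g\in\mathcal G$ and all $x_0,x_1$.

(a) For all $\varepsilon,p>0$, we have $\mathbb P(f(x_N)-f^\star>\varepsilon)=O(N^{-p})$.

(b) Suppose that $|\nabla f|^2\ge\nu(f-f^\star)$ near $\arg\min f$ for some $\nu>0$, as holds for every Morse function. Then

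$$\mathbb E f(x_N)-f^\star=O(\omega_N/N).$$

The implied constants depend on $f$ and the initial points, but the schedule does not. The theorem follows directly from the next two propositions, since we may assume $1\le\omega_N\le\log N$. In both, set

$$K=\lceil\sqrt N\rceil,\qquad y_k=\frac{x_k-\alpha x_{k-1}}{1-\alpha},\qquad \ell_k=y_k-x_k .$$

**Proposition 3.1.** There are $s_1,\dots,s_{K-1}\in[0,\bar s]$, depending only on $d,\alpha,N$, with the following property. For every $g\in\mathcal G$, all $x_0,x_1$ and every $\varepsilon>0$, w.o.p.

$$f(y_K)-f^\star\le\varepsilon\qquad\text{and}\qquad|\ell_K|\le1/N.$$

Moreover, $|y_K|+|\ell_K|\le CN\Xi$ surely, with $C$ independent of $N$.

**Proposition 3.2.** Continue with $s_k=(1-\alpha)\omega_N/k$ for $K\le k<N$, where $1\le\omega_N\le\log N$. Then (a) holds, and (b) holds provided $\nu\omega_N\ge4$ for large $N$.

In particular, a known lower bound on $\nu$ allows a constant $\omega_N$. The rate is then $O(1/N)$, which is the minimax order for strongly convex objectives [NY83].

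### 3.2 The role of the two hyperparameters

**Theorem 2.** For every $d\ge1$ and $\vartheta>0$, there are constants $c_0,c_1>0$ and a smooth compactly supported $g\in\mathcal G$ with the following properties. The objective $f$ is Morse and has a unique global minimizer. If $x_0=x_1$ and $|x_1|=2$, then

$$\mathbb E f(x_N)-f^\star\ge c_1N^{-\vartheta}$$

for every $N$ and every deterministic schedule in either of these cases:

(i) $\alpha=0$, and the $s_k\ge0$ are arbitrary;

(ii) $\alpha\in(0,1)$, and $0\le s_k\le c_0(1-\alpha)^2$ for all $k$.

On this objective, optimally tuned SGD needs $\Omega(\varepsilon^{-1/\vartheta})$ iterations to reach excess risk $\varepsilon$. With $\alpha=0.9$, or any other fixed $\alpha\in(0,1)$, $\varepsilon^{-1-o(1)}$ iterations suffice.

The transition is governed by the mixing parameter $\mu=(1-\alpha)^2/((1+\alpha)^2s)$ of [Shi21]. The lower bound applies when $\mu\ge1/c_0$ at every step. Theorem 1 uses only steps with $\mu\ge\alpha/1600$.

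## 4 Proof of the Barrier-Free Convergence

Fix $j$ and put $M=N^{1/8}$. Until the end of Section 4.4, estimates as $N\to\infty$ are uniform over $g\in\mathcal G_j$ and $|x_0|,|x_1|\le j$. No choice of learning rates will depend on $g$.

### 4.1 Cycles and the register

At an index with $\phi_k\ne0$, a sequence $\phi$ satisfies the homogeneous recursion exactly when

$$s_k=1+\alpha-\frac{\phi_{k+1}+\alpha\phi_{k-1}}{\phi_k}. \tag{4.1}$$

An *arch* is a sequence $\phi_0,\dots,\phi_n$ with $n\ge4$ and

$$\phi_0=\phi_n=0,\qquad\phi_1=1,\qquad\phi_{n-1}=1/\alpha,$$

such that $\phi_k\neq0$ and (4.1) lies in $(0,\bar s)$ for $0<k<n$.

**Lemma 4.1.** An arch exists for every $\alpha\in(0,1)$.

The proof is in Appendix A.1. Define the *variance* of an arch by

$$\tau=\frac1{1-\alpha^{2n}}\sum_{k=1}^{n-1}\alpha^{2(n-k)}(\phi_ks_k)^2 .$$

A small change of $\phi_2$ gives another arch. Each $\phi_ks_k$ is affine in $\phi_2$, and $\phi_1s_1=1+\alpha-\phi_2$, so $\tau$ is not constant. Fix a compact family of arches whose variances fill a nontrivial interval $\mathcal I$.

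Learning rates $s_1,\dots,s_P\in[0,\bar s]$ form a *cycle of gain* $\gamma$ if the homogeneous solution with $(\phi_0,\phi_1)=(0,1)$ has $(\phi_P,\phi_{P+1})=(0,\gamma)$. The schedule begins with a string of cycles. The *amplitude* $A$ is $M$ times the product of the gains of the completed cycles. We use two kinds.

- **Plain cycles** have $P=n$ and $\gamma\in\{-1,-\gamma_0,-1/\gamma_0\}$. In a fixed arch, replace $\phi_{n-1}$ by $|\gamma|/\alpha$. Use (4.1) for $k<n$, and set $s_n=0$. Here $\gamma_0>1$ is so close to $1$ that the rates (4.1) remain in $(0,\bar s)$ and $\alpha^n\gamma_0^2<1$.
- **Probe cycles** have $P=2n$, gain $1$, and parameters $\tau\in\mathcal I$, $c\in\mathbb R$. They are used when $|A|=M$. Continue an arch of variance $\tau$ by $\phi_{n+k}=-\phi_k$, and then reset
$$\phi_n=c/A,\qquad\phi_{n+1}=-1+(1+\alpha-\bar s)c/A .$$
Set $s_n=\bar s$ and $s_{2n}=0$, and use (4.1) elsewhere. For large $N$ these rates lie in $[0,\bar s]$.

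Number the iterates of a cycle locally. Write $(u,Z)=(x_0,x_1)$ and $(u',Z')=(x_P,x_{P+1})$. The **register** is $z=Z/A$. By linearity,

$$x_k=\phi_kZ+(\text{a linear form in }u,\eta_1,\dots,\eta_{k-1}),\qquad k\le P+1, \tag{4.2}$$

with bounded deterministic scalar coefficients. The Wronskian $W_k=\phi_{k-1}x_k-\phi_kx_{k-1}$ satisfies $W_{k+1}=\alpha W_k+\phi_ks_k\eta_k$. Hence

$$\gamma u'=\alpha^Pu-\sum_{k=1}^P\alpha^{P-k}\phi_ks_k\eta_k. \tag{4.3}$$

Since $\alpha^P/|\gamma|\le\alpha^n\gamma_0<1$, every cycle satisfies

$$|u|\le C\Xi,\qquad|z'-z|\le C\Xi/|A|. \tag{4.4}$$

Here $z'$ is the next register, and $C$ depends only on $\alpha$, $\|\nabla g\|_\infty$ and the initial point. Iterating (4.2) and (4.3), and using $\alpha^n\gamma_0^2<1$, we find that over any string of cycles

$$z_{\rm end}-z_{\rm start}=b_0u_{\rm start}+\sum_kb_k\eta_k. \tag{4.5}$$

The $b_k$ are deterministic scalars. Each is at most $C(\alpha)/|A|$ in absolute value, where $A$ is the amplitude at the corresponding step.

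Put $V_{\tau,c}(z)=(\nabla g_\tau)(cz)$. The next two lemmas hold uniformly in the position of the string within the schedule.

**Lemma 4.2 (flows).** Fix $\tau\in\mathcal I$, $c\in\mathbb R$ and $T,\delta>0$. From amplitude $A=\pm M$, run $\lceil TM/\bar s\rceil$ probe cycles, with registers $z_0,z_1,\dots$. Then w.o.p.:

(i) $|z_i-z_0|\le C_1T+o(1)$ for all $i$, where $C_1$ depends only on $\alpha$ and $j$;

(ii) if $|z_i|\ge\delta$ for all $i$, the final register is $e^{\pm TV_{\tau,c}}z_0+o(1)$.

*Proof.* Apply (4.5) to the first $i$ cycles. The terms containing $u$ and the $\xi_k$ contribute $O(M^{-1/2}\log N)$ w.o.p. Bounding the remaining terms by $|\nabla g|\le j$ gives (i).

For (ii), equation (4.2) shows that $|x_k|$ is at least of order $M$ for $k\notin\{0,n,2n\}$. At these steps, $\nabla g(x_k)=O(1/M)$. Step $2n$ has learning rate zero.

The input $\eta_n$ adds $\bar s\eta_n$ to $x_{n+1}$ and does not affect $x_n$. Its coefficient in $Z'$ is therefore $-\bar s+O(1/M)$. By (4.3), its coefficient in $u'$ is $O(1/M)$. Writing $x_n=cz_l+U_l$ in cycle $l$, we obtain

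$$z_i=z_0+\frac{\bar s}A\sum_{l<i}\nabla g(cz_l+U_l)+o(1). \tag{4.6}$$

The linear forms $U_l$ and $u'$ do not involve $Z$. Their coefficients are within $O(1/M)$ of those for $c=0$, when the cycle splits into two cycles of gain $-1$. Thus (4.3) gives

$$U_{l+1}=\alpha^{2n}U_l+G_l+O(\Xi/M),$$

where the $G_l\sim\mathcal N(0,(1-\alpha^{4n})\tau I)$ are independent of each other and of the starting state. Let $\tilde U_0=0$ and $\tilde U_{l+1}=\alpha^{2n}\tilde U_l+G_l$. Then $\sum_l|U_l-\tilde U_l|=O(\Xi)$.

Define $\bar z_0=z_0$ and $\bar z_{l+1}=\bar z_l+(\bar s/A)V_{\tau,c}(\bar z_l)$. Given $z_0$, the sum $\sum_{l<i}\nabla g(c\bar z_l+\tilde U_l)$ is an $O(\sqrt M)$-Lipschitz function of $(G_l)$. Its mean is $\sum_{l<i}V_{\tau,c}(\bar z_l)+O(1)$. By Gaussian concentration, it is within $O(\sqrt M\log N)$ of its mean w.o.p. Hence (4.6) yields

$$|z_i-\bar z_i|\le\frac{\bar sj|c|}M\sum_{l<i}|z_l-\bar z_l|+o(1).$$

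Gronwall's inequality and the convergence of Euler's scheme give (ii). ∎

**Lemma 4.3 (kicks).** From $|A|=M$, run $L\ge1$ plain cycles of gain $-1/\gamma_0$, followed by $L$ of gain $-\gamma_0$. The register changes by

$$\sigma_L\zeta+O(\sigma_L+\Xi/M),$$

where $\zeta$ is standard Gaussian and independent of the past. Moreover, $C_2^{-1}\le\sigma_LM\gamma_0^{-L}\le C_2$, with $C_2$ depending only on $\alpha$.

*Proof.* In (4.5), put $\sigma_L\zeta=\sum b_k\xi_k$ with $\sigma_L^2=\sum b_k^2$. Summing two geometric series gives $\sum|b_k|\le C\gamma_0^L/M$.

For the lower bound on $\sigma_L$, consider cycle $L$. Since $s_{n-2},s_{n-1},\alpha>0$, the inputs $(\eta_{n-2},\eta_{n-1})$ enter $(u',Z')$ through a fixed invertible matrix. A bounded change of these inputs therefore changes $Z'$ by a unit vector and leaves $u'$ fixed. In the linear expression (4.5), this changes the final register by $\gamma_0^L/M$. So one of these two coefficients is at least of that order. ∎

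### 4.2 Realizable vector fields

Consider families $X=(X_g)_{g\in\mathcal G_j}$ of smooth vector fields on $\mathbb R^d\setminus\{0\}$ for which the seminorms

$$\sup_{g\in\mathcal G_j}\|X_g\|_{C^k(\mathcal K)},\qquad k\ge0,\quad\mathcal K\subset\mathbb R^d\setminus\{0\}\text{ compact},$$

are finite. Let $\mathfrak L$ be the real Lie algebra generated by the $V_{\tau,c}$ with $\tau\in\mathcal I$ and $c\in\mathbb R$. Its scalars do not depend on $g$. Its closure $\bar{\mathfrak L}$ in these seminorms is again a Lie algebra.

Use the coordinates $t=\log|z|$ and $\theta=\hat z$. Let $\nabla_S$ be the gradient on $S$, which is zero if $d=1$. Let $\mathcal A$ consist of the families $q=(q_g)$ of functions on $S$, bounded in every $C^k(S)$, such that

$$\chi(t)\,q\,\partial_t\in\bar{\mathfrak L}\quad\text{and}\quad\chi(t)\nabla_Sq\in\bar{\mathfrak L}\qquad\text{for all }\chi\in C^\infty(\mathbb R).$$

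**Lemma 4.4.** The set $\mathcal A$ contains the constants and is closed under taking smooth functions of finitely many members. For all $\tau,r,c>0$, it contains

$$q_r(\theta)=g_\tau(r\theta)-g_\tau(0)-(r/c)^2\big(g_\tau(c\theta)-g_\tau(0)\big).$$

The proof is in Appendix A.2. It is the only place where $\int g\ne0$ is used.

**Lemma 4.5.** Let $X\in\bar{\mathfrak L}$ and $T,\varepsilon>0$. Suppose that an annulus $\mathcal K=\{R_0\le|z|\le R_1\}$, with $R_1\ge2R_0>0$, is forward invariant under every $X_g$. Then there is a string of $O(M)$ cycles, with $|A|=M$ throughout, whose initial and final registers $z,z'$ satisfy the following w.o.p.

(i) If $z\in\mathcal K$, then $|z'-e^{TX}z|\le\varepsilon$.

(ii) If $|z|<R_0$, then either $|z'|<R_0$, or $|z'-e^{T'X}w|\le\varepsilon$ for some $T'\in[0,T]$ and some $w$ with $R_0\le|w|\le2R_0$.

*Proof.* Choose $Y\in\mathfrak L$ within $\varepsilon'$ of $X$ on $\mathcal K'=\{R_0/2\le|z|\le2R_1\}$. Write $Y=\sum_i\lambda_iY_i$, where $\lambda_i>0$ and $Y_i$ is a bracket of $m_i$ fields of the form $\pm V_{\tau,c}$.

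Compose the maps of Lemma 2.3 at the times $(\lambda_ih)^{1/m_i}$. As $h\to0$, the composition equals $z+hY(z)+o(h)$ uniformly in $g$ and $z$, and its total duration $T_h$ tends to zero. Fix a small $h$ dividing $T$ such that the error is at most $\varepsilon'h$ and $C_1T_h\le R_0/8$.

Implement each flow by Lemma 4.2. To change the sign of $A$, insert a plain cycle of gain $-1$, which moves the register by $O(\Xi/M)$. Call the resulting string a block.

W.o.p. the register stays within $R_0/4$ of its starting point during a block. If it starts in $\mathcal K'$, Lemma 4.2(ii) therefore applies throughout. The block then maps $z$ to $z+hX(z)$ with error at most $3\varepsilon'h$.

Repeating the block $T/h$ times gives a perturbed Euler scheme. For small $\varepsilon'$ and $h$, this scheme stays within $\min(\varepsilon,R_0/2)$ of the flow line through its first point in $\mathcal K$. If $|z|<R_0$ and such a point exists, its norm is at most $2R_0$. ∎

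### 4.3 The search over directions

We first build a score $\Phi$ for each direction, together with a recommended radius $\bar r$. Both depend on $j$.

Put $\tilde f(x)=f(x)+j^{-1/2}|x|$. The extra term breaks ties between minimizers on the same ray. Take a finite grid $r_i=ir_1$ ending at $j$. Choose $r_1\le1/j$ so small that $\tilde f$ varies by at most $1/j$ over distance $r_1$ in the ball of radius $j$.

In Lemma 4.4, choose $\tau$ small and $c$ large, so that $|q_r(\theta)+g_\tau(0)-g(r\theta)|\le2/j$ for $r\le j$. Define

$$F_i=\tfrac12r_i^2+j^{-1/2}r_i+q_{r_i},\qquad\pi_i=\frac{e^{-bF_i}}{\sum_le^{-bF_l}},\qquad\Phi=\sum_i\pi_iF_i,\qquad\bar r=\sum_i\pi_ir_i .$$

Take $b$ so large that $\Phi\le\min_iF_i+1/j$. By Lemma 4.4, $\Phi$ and $\log\bar r$ belong to $\mathcal A$. Call $\theta$ *good* if $\Phi(\theta)\le\min_S\Phi+1/j$.

**Lemma 4.6.** For fixed $g\in\mathcal G$, the distance from $\bar r(\theta)\theta$ to $\arg\min f$ tends to zero as $j\to\infty$, uniformly over good $\theta$.

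*Proof.* Let $r^\star$ be the least norm of a global minimizer. Critical points satisfy $x=-\nabla g(x)$, so $r^\star\le j$ once $g\in\mathcal G_j$. Let $w$ be the random point equal to $r_i\theta$ with probability $\pi_i(\theta)$. Comparing a good $\theta$ with the direction of a minimizer of norm $r^\star$ gives

$$\mathbb E[f(w)-f^\star]+j^{-1/2}(\mathbb E|w|-r^\star)\le7/j .$$

Hence $\mathbb E[f(w)-f^\star]\to0$, and $w$ approaches $\arg\min f$ in probability. In particular, $\mathbb E(r^\star-|w|)_+\to0$. The same inequality gives $\mathbb E|w|\le r^\star+7j^{-1/2}$, so $|w|\to r^\star$ in $L^1$. Since $\bar r(\theta)=\mathbb E|w|$, we get $\mathbb E|w-\bar r(\theta)\theta|\to0$. ∎

**Lemma 4.7.** There is an initial string of $O(N^{3/8})$ cycles, ending with $|A|=M$, with the following property for large $N$. With probability at least $1-N^{-j-1}$, the final register is within $r_1/2$ of $\bar r(\theta)\theta$ for some good $\theta$.

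*Proof.* **Step 1: constants.** Let $B\ge1$ bound $|\Phi|$ and its Lipschitz constant. There is a $\delta\in(0,1)$ such that every $g$ has a level $E$ with

$$[E,E+3\delta]\subset[\min\Phi,\ \min\Phi+1/j],\qquad|\nabla_S\Phi|^2\ge3\delta\ \text{ on }\{E\le\Phi\le E+3\delta\}. \tag{4.7}$$

Indeed, for one smooth function, Sard's theorem gives a regular value in the interior of the larger interval. Then (4.7) holds for all small $\delta$ on a $C^1$-neighborhood of that function. The closure of $\{\Phi_g\}$ in $C^\infty(S)$ is compact, so finitely many neighborhoods suffice. The schedule will use $\delta$ but not $E$.

Put $\kappa=\delta/(2B)$ and $D=\sqrt{2d(j+2)\log N}$. Choose $\Lambda$, independent of $N$, so large that $\iota=e^{-\Lambda\delta}$ satisfies

$$\iota\le\kappa/4,\qquad(3\gamma_0C_2^2\,\iota D)^2\le\tfrac1{21}\log N. \tag{4.8}$$

Set $R_0=\frac14e^{-\Lambda(B+1)}$, $R_1=4e^{\Lambda B}$ and $\varepsilon=\kappa R_0/4$. For $\Gamma>0$, the field

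$$X=-\nabla_S\Phi-\Gamma(t+\Lambda\Phi)\,\partial_t$$

lies in $\bar{\mathfrak L}$ and leaves $\mathcal K=\{R_0\le|z|\le R_1\}$ forward invariant. Along its flow, $v=t+\Lambda\Phi$ satisfies $\dot v=-\Gamma v-\Lambda|\nabla_S\Phi|^2$. Fix $\Gamma$ so large that, for every $z\in\mathcal K$, the point $P=e^Xz$ satisfies

$$\tfrac12\le|P|\,e^{\Lambda\Phi(\hat P)}\le2. \tag{4.9}$$

In particular, $2R_0\le|P|\le R_1/2$.

Define the trap $\mathcal T=\{z\in\mathcal K:\Phi(\hat z)\le E+3\delta\}$. Its points have good directions. By (4.7), $z\in\mathcal T$ implies $\Phi(\hat P)\le E$. Also, since $|\hat z-\hat Q|\le2|z-Q|/|Q|$,

$$\Phi(\hat Q)\le E+2\delta,\quad2R_0\le|Q|\le R_1/2,\quad|z-Q|\le\kappa|Q|\quad\Longrightarrow\quad z\in\mathcal T. \tag{4.10}$$

**Step 2: the schedule.** A *round* of depth $L$ consists of the string of Lemma 4.5 for $X$, with $T=1$ and accuracy $\varepsilon$, followed by the kick of Lemma 4.3. Denote its three successive registers by $z,z',z''$.

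Put $\rho_L=C_2D\gamma_0^L/M$, so that $\rho_L/C_2^2\le\sigma_LD\le\rho_L$. Go through the integers $L$ with $R_0/\gamma_0\le\rho_L\le e^{\Lambda B}$ in decreasing order, and run $2\lceil N^{1/4}\rceil$ rounds at each depth. The number of depths is bounded, so this takes $O(N^{3/8})$ cycles. For large $N$, the amplitude never falls below $1$ in absolute value.

We have $\mathbb P(|\zeta|>D)\le2dN^{-j-2}$ and $\sigma_L\to0$. So, outside an event of probability $o(N^{-j-1})$, every round satisfies the conclusions of Lemma 4.5 and

$$|z''-z'-\sigma_L\zeta|\le\varepsilon,\qquad|\sigma_L\zeta|\le\rho_L .$$

Call this the regular event.

**Step 3: staying in the trap.** Work on the regular event. The initial register is $x_1/M$. If $|z|\le R_1$, then (4.9) and Lemma 4.5 give $|z'|\le R_1/2+\varepsilon$, and hence $|z''|\le R_1$. So every round starts with $|z|\le R_1$.

Put $\rho_\star=e^{-\Lambda(E+\delta)}$, which lies in $[4R_0,e^{\Lambda B}]$. Suppose that $\rho_L\le\rho_\star$ and $z\in\mathcal T$. Then $\Phi(\hat P)\le E$, so $|P|\ge\rho_\star/(2\iota)$. Therefore

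$$|z''-P|\le\rho_\star+2\varepsilon\le\kappa|P|,$$

and $z''\in\mathcal T$ by (4.10).

**Step 4: entering the trap.** Consider the first depth with $\rho_L\le\rho_\star$. It has $\rho_L\ge\rho_\star/\gamma_0$. Before each kick at this depth, select a target $Q$ as follows.

- If $z\in\mathcal K$ and $\Phi(\hat P)\le E+2\delta$, take $Q=P$.
- If $z\in\mathcal K$ and $\Phi(\hat P)>E+2\delta$, take $Q=2R_0\theta_0$, where $\theta_0$ minimizes $\Phi$. In this case $|P|\le2\iota\rho_\star$.
- If $|z|<R_0$, take a point of $\{2R_0\le|Q|\le R_1/2\}$ nearest to $z'$.

Since $2R_0\le\iota\rho_\star/2$, on the regular event we have $|z'-Q|\le3\iota\rho_\star$ in all three cases. If this bound fails or no case applies, set $Q=z'$ instead.

Call the round *lucky* if $|z'+\sigma_L\zeta-Q|\le\varepsilon$. This asks $\zeta$ to fall in a ball of radius at least $1$, centered within $3\gamma_0C_2^2\iota D$ of the origin. By (4.8), the conditional probability given the past is at least $N^{-1/20}$ for large $N$. Grouping the rounds in pairs shows that w.o.p. two consecutive rounds are lucky.

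On the regular event, the first of these ends in $\mathcal K$. The second ends in $\mathcal T$ by (4.10). By Step 3, all later rounds also end in $\mathcal T$.

**Step 5: setting the radius.** The field $-(t-\log\bar r)\partial_t$ belongs to $\bar{\mathfrak L}$. It preserves $\theta$ and drives $|z|$ to $\bar r(\theta)$. Apply Lemma 4.5 to it on an annulus containing $\mathcal K$ and all the grid radii, with a large time $T$ and accuracy $r_1/4$. ∎

### 4.4 Proof of Proposition 3.1

It remains to bring the iterates to rest at the register. After the string of Lemma 4.7, run plain cycles of gain $-\gamma_0$ until $A\ge\exp(\log^6N)$. By (4.4), this moves the register by $O(\Xi/M)$.

Relabel the state as $(x_0,x_1)=(u,Az)$, and put $m=n+\lceil\log^5N\rceil$. Use the following learning rates:

- for $1\le k<n$, those of a fixed arch, multiplied by a factor $\varrho\in[0,1]$ chosen below;
- for $n\le k<m$, the constant $\log^{-4}N$;
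- from then until the original time $K$, zero.

For large $N$, the last part has at least $K/2$ steps.

Apply Lemma 2.2 on $[n,m]$ with $a_m=\alpha$, and use its $y_k$ on this range. At $k=m$ this agrees with the definition in Section 3. The product $\Pi=\prod_{k=n}^{m-1}(1-h_k)$ lies in $[N^{-C},N^{-1}]$.

Let $\psi$ be the homogeneous solution with $(\psi_0,\psi_1)=(0,1)$, and put

$$\Upsilon(\varrho)=\frac{\psi_n-a_n\psi_{n-1}}{1-a_n}.$$

At $\varrho=0$, the sequence $\psi$ is increasing up to index $n$, so $\Upsilon(0)\ge1$. At $\varrho=1$, it is the arch, so $\Upsilon(1)<0$. Choose $\varrho$ with $\Upsilon(\varrho)=1/(\Pi A)$. Then $y_n=z/\Pi+O(\Xi)$, and (2.2) gives

$$y_m=z+O(\Xi/N)+\sum_{k=n}^{m-1}w_k\big(\xi_k-\nabla g(x_k)\big). \tag{4.11}$$

The weights are deterministic, with $0\le w_k\le C\log^{-4}N$ and $\sum w_k\le1$. So the Gaussian part is $o(1)$ w.o.p.

To control $\nabla g(x_k)$, we show that these iterates are far away. Each step of (2.1) has bounded coefficients and determinant $\alpha$, so $(\psi_{n-1},\psi_n)$ is bounded away from zero. Since $\Upsilon(\varrho)\to0$, so is $|\psi_{n-1}|$.

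On the event of Lemma 4.7, intersected with $\{\Xi\le\log N\}$, we have $r_1/3\le|z|\le j+1$. Hence $|x_{n-1}|$ is of order $A$, while $|y_k|\le N^C$ for $n\le k\le m$. By (2.2) and $a_k\ge\alpha$,

$$|x_k|\ge\alpha^m|x_{n-1}|-N^C\ge N,\qquad n\le k<m .$$

Thus $y_m=z+o(1)$.

During the steps with zero learning rate, $y_k$ is constant and $\ell_k$ is multiplied by $\alpha$ at each step. It starts at size $O(A(|z|+\Xi))$. At time $K$ it is therefore at most $N^{-2}(|z|+\Xi)$.

We have shown that there is an $N_j$ with the following property. For $N\ge N_j$, $g\in\mathcal G_j$ and $|x_0|,|x_1|\le j$, with probability at least $1-N^{-j}$,

$$|y_K-\bar r(\theta)\theta|\le1/j\ \text{ for some good }\theta,\qquad|\ell_K|\le1/N .$$

Take $N_j$ strictly increasing. At horizon $N$, use the largest $j$ with $N_j\le N$, and use zero learning rates if there is none. Then $j\to\infty$, and Lemma 4.6 gives the first assertion.

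The sure bound follows from (4.4), (4.11), $|A|\ge1$ and the bound on $\ell_K$. For fixed $g$ and initial points, the constants in these estimates do not depend on $j$. ∎

### 4.5 Proof of Proposition 3.2

With $h_k=\omega_N/k$, the recursion becomes

$$y_{k+1}=y_k-h_k(\nabla f(x_k)-\xi_k),\qquad\ell_{k+1}=\alpha\ell_k-\alpha h_k(\nabla f(x_k)-\xi_k). \tag{4.12}$$

Fix $\varepsilon\in(0,1]$. Let $T$ be the first $k\ge K$ with $f(y_k)-f^\star>\varepsilon$ or $|\ell_k|>\varepsilon$, and set $T=K$ if $|\ell_K|>1/N$. Before $T$, the gradients at $x_k$ and $y_k$ are bounded, so

$$|\ell_k|\le\bar\ell_k:=\frac1N+\sum_{i=K}^{k-1}\alpha^{k-i}h_i(C+|\xi_i|).$$

We have $\bar\ell_k\le Ch_k\Xi$ and $\mathbb E\bar\ell_k\le Ch_k$. Since $\nabla f$ is Lipschitz, for $k<T$,

$$f(y_{k+1})\le f(y_k)-h_k|\nabla f(y_k)|^2+h_k\nabla f(y_k)\cdot\xi_k+Ch_k\bar\ell_k+Ch_k^2(1+|\xi_k|^2). \tag{4.13}$$

Now $\sum_{k\ge K}h_k^2=O(N^{-1/2}\log^2N)$. Hence w.o.p. the stopped martingale in (4.13), the sum of the remainders and all the $\bar\ell_k$ are $o(1)$. By Proposition 3.1 with $\varepsilon/2$, we get $T>N$ w.o.p. On that event $f(x_N)-f^\star\le C\varepsilon$, which proves (a).

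For (b), choose $\varepsilon$ so small that the gradient inequality holds on $\{f\le f^\star+\varepsilon\}$. Put $e_k=\mathbb E[(f(y_k)-f^\star)\mathbf 1_{T>k}]$. By (4.13), $e_{k+1}\le(1-\nu h_k)e_k+Ch_k^2$. Therefore

$$e_N\le\Big(\frac KN\Big)^{\nu\omega_N}+C\sum_{k=K}^{N-1}\frac{\omega_N^2}{k^2}\Big(\frac{k+1}N\Big)^{\nu\omega_N}=O\Big(\frac{\omega_N}N\Big).$$

Replacing $y_N$ by $x_N$ costs at most $C\,\mathbb E\bar\ell_N=O(\omega_N/N)$.

Finally, $\alpha+2h_k\le1$ for large $N$. Inserting $\nabla f(x_k)=y_k-\ell_k+\nabla g(x_k)$ into (4.12) shows that $|y_k|+|\ell_k|$ grows by at most $2h_k|\eta_k|$ per step. So $|x_N|\le CN\Xi$ surely. By Cauchy–Schwarz, the event $\{T\le N\}$ contributes $o(1/N)$ to the risk. ∎

## 5 Proof of the Lower Bound

We build a global minimum that is almost as easy to leave as to enter. The notation of Section 4 is no longer in force.

### 5.1 The objective

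Choose $\varepsilon\in(0,1/20)$ so that

$$p:=\Big(\frac{1+6\varepsilon}{1-4\varepsilon}\Big)^2\le1+\vartheta .$$

Take a smooth compactly supported $b:[0,\infty)\to[0,2+\varepsilon/2]$ that vanishes on $[0,1+\varepsilon/2]$ and equals $2+\varepsilon/2$ on $[1+\varepsilon,6]$. Put $g(x)=\int_{|x|}^\infty b$, so that $\int g>0$. For $r=|x|\ge1+\varepsilon/2$,

$$f(x)-f(0)\ge\tfrac12r^2-(2+\tfrac\varepsilon2)(r-1-\tfrac\varepsilon2)\ge\tfrac\varepsilon2 .$$

So the origin is the unique global minimizer, and it is nondegenerate.

The other critical points lie where $b(r)=r>1$. A small smooth perturbation supported near them makes $f$ Morse. It preserves the only properties we need: $f-f^\star\ge\varepsilon/3$ on $\{|x|\ge1\}$, $|\nabla g|\le3$, and

$$B(x):=-\hat x\cdot\nabla g(x)\ge0\ \text{ everywhere},\qquad B(x)\ge2\ \text{ for }1+\varepsilon\le|x|\le6 .$$

Here $\hat0$ is any fixed unit vector. It suffices to show that $\mathbb P(|x_N|\ge1)$ is at least a constant times $N^{1-p}$.

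### 5.2 Reduction to one dimension

In case (i), suppose some $s_k$ exceeds $1/2$. After the last such step, $|x_{k+1}|\ge2$ with probability at least $\mathbb P(\mathcal N(0,1)\ge4)$, whatever $x_k$ is. Restarting there, we may assume that $|x_1|\ge2$ and all $s_k\le1/2$. Put $y_k=x_k$ and $h_k=s_k$.

In case (ii), apply Lemma 2.2 on $[1,N]$ with $a_N=0$. Then $y_1=x_1$, $y_N=x_N$ and $h_k\le4c_0(1-\sqrt\alpha)\le1/2$ for small $c_0$.

In both cases, put $r_k=|y_k|$, $\zeta_k=\hat y_k\cdot\xi_k$ and $d_k=|\nabla g(x_k)-\nabla g(y_k)|$. The $\zeta_k$ are independent standard Gaussians. Since $r_{k+1}\ge\hat y_k\cdot y_{k+1}$,

$$r_{k+1}\ge(1-h_k)r_k+h_k\big(B(y_k)+\zeta_k-d_k\big). \tag{5.1}$$

Define $\Pi_{k,m}=\prod_{i=k}^{m-1}(1-h_i)$, $w_{i,m}=h_i\Pi_{i+1,m}$, and

$$Z_{k,m}=\sum_{i=k}^{m-1}w_{i,m}\zeta_i,\qquad D_{k,m}=\sum_{i=k}^{m-1}w_{i,m}d_i,\qquad v_m=\operatorname{Var}Z_{1,m}\le1 .$$

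Split time into blocks, numbered backward:

$$m_0=N,\qquad J_i=\{m\le m_i:\Pi_{m,m_i}\ge1-\varepsilon\},\qquad m_{i+1}=\min J_i-1 .$$

Put $q_i=\exp(-(1-4\varepsilon)^2/(2v_{m_i}))$, with $q_i=0$ if $v_{m_i}=0$. Fix an integer $T$ with $(1-\varepsilon)^{T-1}\le\varepsilon$. Then $\Pi_{m_i,m}\le\varepsilon$ whenever $m\in J_l$ and $l\le i-T$.

As $m$ varies, $\Pi_{m,m_l}Z_{k,m}$ is a Gaussian martingale with variance at most $v_{m_l}$. Hence

$$\mathbb P\Big(\max_{m\in J_l,\ m\ge k}|Z_{k,m}|>t\Big)\le2\exp\Big(-\frac{(1-\varepsilon)^2t^2}{2v_{m_l}}\Big). \tag{5.2}$$

**Lemma 5.1.** If $c_0$ is small enough, depending only on $d$ and $f$, then for every $i$,

$$\mathbb P\Big(\max_{m\in J_i}D_{1,m}>\varepsilon\Big)\le\frac{\varepsilon}{12T}\,q_i^p .$$

In case (i), $D_{1,m}=0$. Case (ii) is proved in Appendix B.

### 5.3 Proof of Theorem 2

Fix $\delta\in(0,1/6)$ with $2\delta+2T\delta^{\varepsilon^2}\le1/2$. Suppose first that $\sum_lq_l\ge\delta$, and let $i_\star$ be the first index with $\sum_{l\le i_\star}q_l\ge\delta$. For $i\le i_\star$, define

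$$S_i=\big\{|Z_{m_i,m}|\le1-2\varepsilon-(1-4\varepsilon)\Pi_{m_i,m}\ \text{ for all }m\ge m_i\big\},$$

$$E_i=\{1+5\varepsilon\le Z_{1,m_i}\le1+6\varepsilon\}\cap S_i .$$

**Each $E_i$ is likely enough.** The threshold in $S_i$ is always at least $2\varepsilon$. On $J_l$ with $l\le i-T$, it is at least $1-3\varepsilon$. Since $\sum_{l<i}q_l<\delta$, inequality (5.2) gives $\mathbb P(S_i^c)\le2\delta+2T\delta^{\varepsilon^2}\le1/2$. The event $S_i$ is independent of $Z_{1,m_i}$. Bounding the Gaussian density from below gives $\mathbb P(E_i)\ge\varepsilon q_i^p/6$.

**The $E_i$ have bounded overlap.** On $E_i$, for $l\le i-T$,

$$Z_{1,m_l}=\Pi_{m_i,m_l}Z_{1,m_i}+Z_{m_i,m_l}<1 .$$

So each outcome belongs to at most $T$ of these events.

**On $E_i$, the last iterate is bad.** Suppose that $E_i$ holds and $D_{1,m}\le\varepsilon$ for all $m\ge m_i$. By (5.1) and $B\ge0$, we have $r_{m_i}\ge1+4\varepsilon$. Put $\tilde r_m=r_m-Z_{m_i,m}+D_{m_i,m}$, so that

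$$\tilde r_{m+1}\ge(1-h_m)\tilde r_m+h_mB(y_m).$$

We claim that $\tilde r_m\ge2-(1-4\varepsilon)\Pi_{m_i,m}$ for all $m\ge m_i$. This holds at $m_i$. If it holds at $m$, then $r_m\ge1+\varepsilon$ by the definition of $S_i$. If $r_m\le6$, then $B(y_m)\ge2$ and the claim follows at $m+1$. If $r_m>6$, then $\tilde r_{m+1}\ge\tilde r_m/2\ge5/2$, and it follows again. In particular, $r_N\ge1$.

Combining these three facts with Lemma 5.1 and Hölder's inequality gives

$$\mathbb P(r_N\ge1)\ge\frac\varepsilon{12T}\sum_{i\le i_\star}q_i^p\ge\frac{\varepsilon\delta^p}{12T}\,N^{1-p}.$$

Suppose instead that $\sum_lq_l<\delta$. By (5.2) and Lemma 5.1, with probability at least $1-3\delta\ge1/2$ we have $|Z_{1,m}|\le1-3\varepsilon$ and $D_{1,m}\le\varepsilon$ for all $m$. The same induction, started from $r_1\ge2$, gives $r_m\ge2+Z_{1,m}-D_{1,m}\ge1+\varepsilon$ throughout. ∎

## 6 Conclusion

Once schedules are allowed, momentum is more than a rescaling of the learning rate. Any fixed $\alpha\in(0,1)$ admits a schedule with essentially the strongly convex rate on every Morse objective in our class. Without momentum, or with heavily overdamped steps, no positive exponent is valid for the whole class.

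Theorem 1 describes what the recursion is capable of, and it does not explain the behavior of the schedules used in practice. The proof uses isotropic Gaussian noise, exact arithmetic and the known quadratic behavior at infinity. The intermediate iterates are very large. The landscape still affects the constants and the horizon from which the rate applies, and the proof gives no explicit bound on either. Some exponential dependence on $d$ is unavoidable in global optimization [NY83].

It would be interesting to obtain quantitative constants, to allow minibatch noise, and to treat losses that are merely Lipschitz.

## A Technical Details for Section 4

### A.1 Proof of Lemma 4.1

If $\alpha\le0.9$, take $\phi=(0,1,-1,1/\alpha,0)$. The rates (4.1) are $2+\alpha$, $1+2\alpha+1/\alpha$ and $1+\alpha+\alpha^2$. All are below $4/\alpha\le\bar s$.

If $\alpha>0.9$, take $n=\lfloor1/(2(1-\alpha))\rfloor\ge5$, so that $\alpha^{-n/2}\le\sqrt2$. Put

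$$\chi_k=\sin(\pi k/n)\big(1-\kappa\cos(\pi k/n)\big).$$

As $\kappa$ goes from $0$ to $1/4$, the ratio $\chi_{n-1}/\chi_1$ goes from $1$ to at least $3/2$. Choose $\kappa\in(0,1/4)$ for which it equals $\alpha^{-n/2}$.

Then $\phi_k=\alpha^{(k-1)/2}\chi_k/\chi_1$ has the required boundary values. With $e_i=2-2\cos(i\pi/n)$, formula (4.1) becomes

$$s_k=(1-\sqrt\alpha)^2+\sqrt\alpha\,\frac{e_1-\kappa e_2\cos(\pi k/n)}{1-\kappa\cos(\pi k/n)} .$$

Since $e_2\le4e_1$, the fraction lies in $(0,3e_1)$. Since $n\ge5/(12(1-\alpha))$, we have $e_1\le\pi^2/n^2\le57(1-\alpha)^2$. Hence $0<s_k<\bar s$. ∎

### A.2 Proof of Lemma 4.4

**All variances.** Every spatial derivative of $p_\tau$ is holomorphic in $\operatorname{Re}\tau>0$ as an element of $L^1$, and $\|g\|_\infty\le j$. So a continuous linear functional applied to $V_{\tau,c}$ gives an analytic function of $\tau>0$. If the functional annihilates $\bar{\mathfrak L}$, this function vanishes on $\mathcal I$, and hence everywhere. By the Hahn–Banach theorem, $V_{\tau,c}\in\bar{\mathfrak L}$ for all $\tau>0$.

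**Radial fields.** Put $m_g=\int g$. As $c\to\infty$,

$$c^{d+1}V_{c^2\tau,c}(z)=\int\nabla p_\tau(z-y/c)\,g(y)\,dy\ \longrightarrow\ m_g\nabla p_\tau(z).$$

The convergence holds in every seminorm, because $\mathcal G_j$ has a common integrable envelope. The vector field $z$ equals $\partial_t$, so $m_ge^{-k|z|^2}\partial_t\in\bar{\mathfrak L}$ for $k=1,2,\dots$. Polynomial approximation in the coordinate $e^{-|z|^2}$ gives $m_g\chi(t)\partial_t\in\bar{\mathfrak L}$ for every smooth $\chi$.

The identity $[m_g\partial_t,m_g^k\chi\partial_t]=m_g^{k+1}\chi'\partial_t$ supplies all positive powers of $m_g$. Since $|m_g|$ is bounded above and below, polynomials in $m_g$ without constant term approximate $1$ uniformly. Therefore $\chi\partial_t\in\bar{\mathfrak L}$, and $\mathcal A$ is a closed linear space containing the constants.

**Taylor coefficients.** The function $g_\tau$ is entire, with $|g_\tau(x+iy)|\le je^{|y|^2/(2\tau)}$. Its expansion $g_\tau=\sum_kQ_k$ into homogeneous polynomials thus converges with all derivatives, uniformly in $g$ and on compact sets. Differentiating $V_{\tau,c}$ in $c$ at $c=0$ shows that, for $k\ge1$ and $q=Q_k|_S$,

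$$\nabla Q_k=e^{\nu t}(kq\,\partial_t+\nabla_Sq)\in\bar{\mathfrak L},\qquad\nu=k-2 .$$

Suppose $k\neq2$. The identities

$$[e^{\nu t}\partial_t,\nabla Q_k]=\nu e^{2\nu t}\nabla_Sq,\qquad[\chi\partial_t,e^{2\nu t}\nabla_Sq]=2\nu\chi e^{2\nu t}\nabla_Sq$$

give $\chi\nabla_Sq\in\bar{\mathfrak L}$ for all $\chi$. Subtracting the tangential part of $\nabla Q_k$ gives $e^{\nu t}q\partial_t\in\bar{\mathfrak L}$. Finally,

$$[e^{\nu t}q\partial_t,e^{\nu t}\chi\partial_t]=e^{2\nu t}\chi'q\,\partial_t .$$

Thus $Q_k|_S\in\mathcal A$ for $k\notin\{0,2\}$. It follows that $q_r=\sum_{k\notin\{0,2\}}(r^k-r^2c^{k-2})Q_k|_S\in\mathcal A$.

**Products.** For $q,\tilde q\in\mathcal A$,

$$[q\partial_t,\chi\tilde q\partial_t]=\chi'q\tilde q\,\partial_t,\qquad[q\partial_t,\chi\nabla_S\tilde q]+[\nabla_S\tilde q,\chi q\partial_t]=\chi'q\nabla_S\tilde q .$$

Exchanging $q$ and $\tilde q$ in the second identity and adding shows that $q\tilde q\in\mathcal A$. So $\mathcal A$ is a closed algebra. Polynomials approximate smooth functions in $C^k$ on compact boxes, which completes the proof. ∎

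## B Technical Details for Section 5

*Proof of Lemma 5.1 in case (ii).* Put $a=\sqrt\alpha$, $\kappa=4c_0\le1/2$ and $\bar h=\kappa(1-a)$. Then $h_k\le\bar h$, $a_k\le a$, and

$$\sum_{l\ge1}\bar h\Big(\frac a{1-\bar h}\Big)^l\le2\kappa. \tag{B.1}$$

By (2.2), the lag $\ell_k=y_k-x_k$ satisfies $\ell_1=0$ and

$$\ell_{k+1}=a_{k+1}\big(\ell_k+h_k(\eta_k-y_k)\big).$$

Put $Y_k=\sum_{l<k}w_{l,k}\xi_l$. Then $|y_k-Y_k|\le3$, so $|\ell_k-\tilde\ell_k|\le6\kappa$, where

$$\tilde\ell_k=\sum_{l<k}a_{l+1}\cdots a_k\,h_l(\xi_l-Y_l)$$

is a centered Gaussian process. Using $v_l\le v_k(1-\bar h)^{-2(k-l)}$ and (B.1), we get

$$\mathbb E|\tilde\ell_k|^2\le2d\sum_{l<k}a^{2(k-l)}h_l^2+8d\kappa^2v_k .$$

Define $R_m=\sum_{k<m}w_{k,m}\Pi_{k+1,m}^2|\tilde\ell_k|^2$. We have $\Pi_{k+1,m}\le\Pi_{l+1,m}(1-\bar h)^{-(k-l)}$ and $\Pi_{k+1,m}^2v_k\le4v_m$. With (B.1), these give

$$\mathbb ER_m\le4d\kappa v_m+32d\kappa^2v_m\le20d\kappa v_m .$$

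A nonnegative quadratic form $R$ in centered Gaussians satisfies $\mathbb Ee^{R/(4\mathbb ER)}\le\sqrt2$, by diagonalization and Jensen's inequality. Hence

$$\mathbb P(R_m>t)\le2\exp\Big(-\frac t{80d\kappa v_m}\Big). \tag{B.2}$$

Let $L$ be the Lipschitz constant of $\nabla g$, so that $d_k\le\min(6,L|\ell_k|)$. By telescoping, the weights $w_{k,m}$ with $\Pi_{k+1,m}\le\varepsilon^2$ sum to at most $\varepsilon^2$. Applying Cauchy–Schwarz to the other terms gives

$$D_{1,m}\le6\varepsilon^2+6L\kappa+L\varepsilon^{-2}\sqrt{R_m}.$$

For $m\in J_i$, we have $R_m\le(1-\varepsilon)^{-3}R_{m_i}$. Take $\kappa$ so small that $6\varepsilon^2+6L\kappa\le\varepsilon/2$. By (B.2), the probability in the lemma is at most $2\exp(-c/(\kappa v_{m_i}))$, where $c>0$ depends only on $d,\varepsilon,L$. Since $v_{m_i}\le1$, this is at most $\varepsilon q_i^p/(12T)$ once $\kappa$ is small enough. If $v_{m_i}=0$, then $D_{1,m}=0$ on $J_i$ and there is nothing to prove. ∎
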